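\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\De}{\Delta}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\FM}{\mathsf{FM}}
\newcommand{\qu}{\mathsf{qu}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\hl}{\underline{h}}

\begin{document}

\title[Exact bounds on the misclassification probability]{Exact bounds on the misclassification probability in terms of total variation, entropy and the prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $k$ classes, the exact range of the smallest misclassification probability is found when three characteristics are given at once: the sum of the total variation distances between the class sub-distributions, the conditional entropy, and the prior. The resulting bounds refine those of Pinelis, of Feder and Merhav, and of Ho and Verd\'u. They can determine the misclassification probability when the earlier bounds are asymptotically trivial. For quantum observations, an exact lower bound and an upper bound exact to within $5/k$ are also obtained.
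\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, summary and discussion}\label{intro}

Consider a pair $(X,Y)$ of random variables, where the observation $X$ takes values in a measurable space and the label $Y$ takes values in $[k]:=\{1,\dots,k\}$, $k\ge2$. Put $\mu_y:=\P(Y=y,X\in\cdot)$, and let $\rho(x)=(\rho_1(x),\dots,\rho_k(x))$ be the posterior distribution of $Y$ given $X=x$. Number the labels so that the prior probabilities $\pi_y:=\P(Y=y)$ satisfy
\[
\pi_1\ge\dots\ge\pi_k\ge0 .
\]
For a probability vector $q=(q_1,\dots,q_k)$, let
\[
\de(q):=\sum_{i<j}|q_i-q_j|,\qquad h(q):=-\sum_j q_j\ln q_j ,
\]
with $0\ln0:=0$. Partial sums of a vector are denoted by the corresponding capital letter. Thus $Q_j:=q_1+\dots+q_j$, $Q_0:=0$, and $\Pi_j:=\pi_1+\dots+\pi_j$.

We are concerned with the smallest misclassification probability
\[
p_*:=\min_f\P(f(X)\ne Y)=1-\E\max_y\rho_y(X)
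\]
and its relation to
\[
\De:=\sum_{y<z}\|\mu_y-\mu_z\|=\E\de(\rho(X))\quad\text{and}\quad H:=H(Y|X)=\E h(\rho(X)),
\]
where $\|\cdot\|$ is the total variation norm. The main theorem of Pinelis \cite{pinelis} states that
\begin{equation}\label{eq:pin}
L(\De)\le p_*\le U(\De),
\end{equation}
where $L(\De):=(k-1-\De)/k$, and $U$ is the linear interpolation of $1-1/(k-\De)$ over $\De=0,\dots,k-1$. Feder and Merhav \cite{FM} showed that $L_\FM(H)\le p_*\le U_\FM(H)$. Here $L_\FM(H)$ is the root $p\in[0,1-1/k]$ of Fano's equation $p\ln(k-1)+h(p,1-p)=H$, and $U_\FM$ is the linear interpolation of the points $(\ln j,1-1/j)$, $j\in[k]$.

Each pair of bounds is exact in its own terms, and the comparison in \cite{pinelis} shows that neither dominates the other. We shall find the exact bounds when $\De$, $H$ and $\pi$ are all given. These can be much better than the better of the two pairs. All proofs are in Section~\ref{proofs}.

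As a preliminary step, let us take only the prior into account. Put
\begin{equation}\label{eq:LU}
\begin{aligned}
L(\pi,\De)&:=\max_{2\le m\le k}\frac1m\Big(k-1-\De-\sum_{j>m}(2j-m-2)\pi_j\Big),\\
U(\pi,\De)&:=\min\{U(\De),\,1-\pi_1\}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:prior}
A pair $(X,Y)$ with prior $\pi$, a prescribed value of $\De$, and $p_*=p$ exists if and only if
\begin{equation}\label{eq:prior}
\de(\pi)\le\De\le k-1\quad\text{and}\quad L(\pi,\De)\le p\le U(\pi,\De).
\end{equation}
\end{proposition}

The term $m=k$ in \eqref{eq:LU} is $L(\De)$. For $k\ge3$, the term $m=k-1$ is strictly greater whenever $k-1-\De>k(k-1)\pi_k$.

The main result involves two one-parameter families of vectors. Fix $p\in[0,1-\pi_1]$, write $s:=1-p$, and let $c_p\in[0,\pi_2]$ be the root of $\sum_{j\ge2}\min(\pi_j,c_p)=p$. For $c\in[0,c_p]$, define $a=a^c$ through its partial sums:
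\begin{equation}\label{eq:a}
A_j:=\min\Big\{js,\ 1-\sum_{i>j}\min(\pi_i,c)\Big\},\qquad j=0,\dots,k.
\end{equation}
For $\theta\in[0,1]$, define $b=b^\theta$ recursively by $b_1:=s$ and
\begin{equation}\label{eq:b}
b_j:=\min\Big\{s,\ \max_{j\le n\le k}\frac{\Pi_n-B_{j-1}}{1+\theta+\dots+\theta^{n-j}}\Big\},\qquad j=2,\dots,k.
\end{equation}
Finally, with $q_{k+1}:=0$, let
\[
\hl(q):=\sum_{j=1}^k(q_j-q_{j+1})\,j\ln j .
\]

\begin{theorem}\label{th:main}
Let $\pi$, $\De$ and $p$ satisfy \eqref{eq:prior}. Then the equations $\de(a^c)=\De$ and $\de(b^\theta)=\De$ have roots $c\in[0,c_p]$ and $\theta\in[0,1]$, and the numbers
\[
H_-(p):=\hl(a^c),\qquad H_+(p):=h(b^\theta)
\]
do not depend on the choice of the roots. A pair $(X,Y)$ with prior $\pi$, prescribed values of $\De$ and $H$, and $p_*=p$ exists if and only if
\begin{equation}\label{eq:main}
H_-(p)\le H\le H_+(p).
\end{equation}
For fixed $\pi$ and $\De$, the function $H_-$ is convex and $H_+$ is concave. For every pair $(X,Y)$, the solutions $p$ of \eqref{eq:prior} and \eqref{eq:main} form a closed interval. Its endpoints give the bounds
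\begin{equation}\label{eq:new}
L(\pi,\De,H)\le p_*\le U(\pi,\De,H),
\end{equation}
and every point of this interval is the value of $p_*$ for some pair with the same $\pi$, $\De$ and $H$.
\end{theorem}

\begin{remark}\label{rem:best}
Since both bounds in \eqref{eq:new} are always attained, they imply every valid bound on $p_*$ in terms of $\pi$, $\De$ and $H$. In particular,
\[
L(\pi,\De,H)\ge\max\{L(\De),L_\FM(H)\},\quad U(\pi,\De,H)\le\min\{U(\De),U_\FM(H)\}.
\]
Whatever $k$ is, evaluating $H_-(p)$ or $H_+(p)$ requires solving just one scalar equation.
\end{remark}

Let us compare Theorem~\ref{th:main} with earlier work. By \eqref{eq:de} below, $(k+1-\De)/2$ is the expected number of attempts needed to guess $Y$ from $X$ when the labels are tried in the best order. So the literature on guessing is relevant as well.

Sason and Verd\'u \cite{SV} found the joint range of $p_*$ and any one guessing moment; for the first moment this amounts to \eqref{eq:pin}. Massey \cite{massey} and McEliece and Yu \cite{MY} related guessing to entropy; see also \cite{DGV,rioul}. Ho and Verd\'u \cite{HV} found the largest $H$ for given $p_*$ and $\pi$, and their extremal vector is $a^{c_p}$. Sakai \cite{sakai} extended their result, by majorization, to symmetric concave functions of the posterior. Since $-\de$ is such a function, the lower bound in Proposition~\ref{prop:prior} is implicit in \cite{sakai}.

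These results describe projections of the three-dimensional range of $(p_*,\De,H)$. Theorem~\ref{th:main} gives the range itself, for every prior; to my knowledge, this is new. I use the majorization approach of \cite{HV,sakai}, the decomposition into uniform distributions that underlies \cite{FM,pinelis}, and the idea of geometric extremizers from \cite{massey}. The main new step is to identify the families \eqref{eq:a} and \eqref{eq:b} as the extremizers under all the constraints together.

The gain can be as large as possible. This happens in the exponential model, one of the test cases of \cite{pinelis}.

\begin{proposition}\label{prop:exp}
Suppose that each $\rho(x)$ is a permutation of the probability vector $\gamma$ with $\gamma_j$ proportional to $\theta^{j-1}$, where $0<\theta\le1$. Then
\[
L(\pi,\De,H)=p_*=U(\pi,\De,H).
\]
If $\theta=1-1/\ln k$ and $k\to\infty$, then $L(\De)$ and $L_\FM(H)$ tend to $0$, while $U(\De)$ and $U_\FM(H)$ tend to $1$.
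\end{proposition}

The prior here may be taken uniform, in which case the bound of \cite{HV} is just $L_\FM(H)$.

For three classes, $p$ and $\De$ determine the vectors in Theorem~\ref{th:main}:
\[
a^c=b^\theta=(1-p,\ 2p-1+\De/2,\ 1-p-\De/2).
\]
The first inequality in \eqref{eq:main} then reads
\begin{equation}\label{eq:k=3}
p_*\le\frac{H-(1-\De/2)\ln(27/16)}{\ln(64/27)} .
\end{equation}
For instance, let the posterior be uniform on one, two or three labels, with probability $1/3$ each. Then \eqref{eq:k=3} gives the true value $7/18\approx0.389$, whereas $U(\De)=0.5$ and $U_\FM(H)\approx0.431$.

\medskip

The quantities $p_*$ and $\De$ also make sense for quantum observations. The measures $\mu_y$ are then replaced by an \emph{ensemble}: positive semidefinite matrices $\si_1,\dots,\si_k$ of any common size, with $\tr\si_y=\pi_y$. A \emph{measurement} is a family of positive semidefinite matrices $M_y$ whose sum is the identity $I$. One puts
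\[
p_*:=1-\max_{(M_y)}\sum_y\tr(\si_yM_y),\qquad \De:=\sum_{y<z}\|\si_y-\si_z\|_1,
\]
where $\|\cdot\|_1$ is the trace norm. Diagonal matrices give back the previous setting, with a finitely valued $X$. The function
\[
\Psi(s):=\min\Big\{(k-1)(ks-1),\ (ks-1)\sqrt{\tfrac{k-1}s},\ \sqrt{(k-1)\big(k-\tfrac1s\big)}\,\Big\}
\]
increases continuously from $0$ to $k-1$ on $[1/k,1]$. Its three terms are the smallest on $[\frac1k,\frac1{k-1}]$, $[\frac1{k-1},\frac2k]$ and $[\frac2k,1]$, respectively.

\begin{theorem}\label{th:qu}
For every ensemble,
\begin{equation}\label{eq:qu}
L(\pi,\De)\le p_*\le U_\qu(\De):=1-\Psi^{-1}(\De)\le1-\frac1{k-\De^2/(k-1)} .
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:qu}
The lower bound in \eqref{eq:qu} is attained for every $\pi$ and every $\De\in[\de(\pi),k-1]$. For every $\De\in[0,k-1]$, there is an ensemble with
\[
p_*\ge U_\qu(\De)-5/k .
\]
Moreover, $U_\qu(\De)$ is attained for all $\De\in[0,1]$. It is also attained by $\si_y=v_yv_y^*/k$ whenever $v_1,\dots,v_k\in\mathbb C^d$, $2\le d\le k$, form an equiangular tight frame, that is, are unit vectors with $|v_y^*v_z|^2=\frac{k-d}{d(k-1)}$ for $y\ne z$.
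\end{proposition}

Three unit vectors in a plane at $120^\circ$ to each other give $\De=\sqrt3$ and $p_*=1/3>U(\sqrt3)$. So the upper bound in \eqref{eq:pin} fails for ensembles. I do not claim that $U_\qu(\De)$ is attained for every $\De$.

Loubenets \cite{loub} proved $p_*\ge L(\De)$ for ensembles, as well as the upper bound given by the first term of $\Psi$; that upper bound is never below $1-2/k$. Lee and Lami \cite{LL}, improving the constant of Cheng and Liu \cite{CL}, proved that $p_*\le2D$, where $D:=k-1-\De$. Their bound holds even for the so-called pretty good measurement, but it is trivial for $D\ge1/2$. Theorem~\ref{th:qu} implies $p_*\le2D/(1+2D)$, and by Proposition~\ref{prop:qu} it is asymptotically exact uniformly in $\De$. Its proof uses an inequality of Tyson \cite{tyson}, rederived below, and adapts the device from \cite{LL} of splitting a product of two matrices by a binary test.

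\section{Proofs}\label{proofs}

For a nonincreasing probability vector $q$,
\begin{equation}\label{eq:de}
\de(q)=\sum_{j=1}^k(k+1-2j)q_j=2\sum_{j=1}^kQ_j-(k+1).
\end{equation}
Let $\CC$ be the set of all such vectors with $Q_j\ge\Pi_j$ for all $j$, and let $\CC_p:=\{q\in\CC\colon q_1=1-p\}$. These sets are compact and convex.

\begin{lemma}\label{lem:red}
A pair $(X,Y)$ with prior $\pi$, prescribed values of $\De$ and $H$, and $p_*=p$ exists if and only if there is $q\in\CC_p$ with $\de(q)=\De$ and $\hl(q)\le H\le h(q)$. In that case $X$ can be chosen finitely valued. Also, $\hl\le h$ on $\CC$.
\end{lemma}

\begin{proof}
Let $u^n$ be the uniform distribution on $[n]$. Every nonincreasing probability vector $r$ is the convex combination $\sum_n n(r_n-r_{n+1})u^n$. Since $h$ is concave and $h(u^n)=\ln n$, we get $h(r)\ge\hl(r)$.

Given $(X,Y)$, let $r(X)$ be the nonincreasing rearrangement of $\rho(X)$, and put $q:=\E r(X)$. Then $q_1=1-p_*$ and $Q_j\ge\E\sum_{y\le j}\rho_y(X)=\Pi_j$. By \eqref{eq:de}, $\de(q)=\De$. The linearity of $\hl$ and Jensen's inequality give
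\[
\hl(q)=\E\hl(r(X))\le\E h(r(X))=H\le h(q).
\]

Conversely, let $q$ be as in the lemma, and write $H=t\hl(q)+(1-t)h(q)$ with $t\in[0,1]$. Let $\P(N=n)=n(q_n-q_{n+1})$ for $n\in[k]$ and, given $N$, let $J$ be uniform on $[N]$. Then $J$ has distribution $q$.

By Rado's theorem \cite[Chapter 4]{MOA}, the inequalities $Q_j\ge\Pi_j$ imply that $\pi$ is a convex combination of permutations of $q$. So there is a random permutation $\tau$ of $[k]$, independent of $(N,J)$, such that $Y:=\tau(J)$ has distribution $\pi$. Let $\xi\in\{0,1\}$ be independent of $(N,J,\tau)$ with $\E\xi=t$, and put $X:=(\tau,\xi N)$. Then $r(X)=q$ if $\xi=0$, and $r(X)=u^N$ if $\xi=1$. Hence $\E r(X)=q$ and $\E h(r(X))=H$, as required.
\end{proof}

In the next two lemmas, $p\in[0,1-\pi_1]$ and $s=1-p\ge\pi_1$. Note that
\begin{equation}\label{eq:tube}
\Pi_j\le Q_j\le\min(js,1)\quad\text{for all }q\in\CC_p\text{ and all }j.
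\end{equation}

\begin{lemma}\label{lem:a}
The vectors $a^c$, $c\in[0,c_p]$, belong to $\CC_p$, and the values $\de(a^c)$ fill the set $\de(\CC_p)$, which equals $[\de(a^{c_p}),\de(a^0)]$. If $q\in\CC_p$ and $\de(q)=\de(a^c)$, then $\hl(q)\ge\hl(a^c)$.
\end{lemma}

\begin{proof}
Put $R_j:=1-\sum_{i>j}\min(\pi_i,c)$, so that $A_j=\min(js,R_j)$. Both sequences $(js)$ and $(R_j)$ are nondecreasing, concave and no less than $(\Pi_j)$, and hence so is $(A_j)$. Also $A_0=0$ and $A_k=1$, and $A_1=s$ because $c\le c_p$. Thus $a^c\in\CC_p$.

We claim that, for $q\in\CC_p$ and $j\in[k]$,
\begin{equation}\label{eq:cross}
Q_{j-1}\ge R_{j-1}\implies Q_j\ge R_j .
\end{equation}
If this fails, then $Q_j<R_j$ and $q_j<R_j-R_{j-1}\le c$. Let $n$ be the largest index in $\{j,\dots,k\}$ such that $n=j$ or $\pi_n\ge c$. For $j<i\le n$ we have $q_i\le q_j<c=R_i-R_{i-1}$, so that $Q_n<R_n$. But $\pi_i<c$ for $i>n$, so that $R_n=\Pi_n$. This contradicts \eqref{eq:tube}.

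For $c=0$ we have $A_j=\min(js,1)\ge Q_j$. For $c=c_p$ we have $R_1=s=Q_1$, and \eqref{eq:cross} gives $Q_j\ge R_j\ge A_j$ for $j\ge1$. By \eqref{eq:de}, $\de(a^{c_p})\le\de(q)\le\de(a^0)$. Since $a^c$ is continuous in $c$, the first assertion follows.

Now let $\de(q)=\de(a^c)$, that is, $\sum_{j<k}(A_j-Q_j)=0$. We may assume $q\ne a^c$. Then there is a smallest $i<k$ with $Q_i>A_i$. As $Q_i\le is$, we must have $A_i=R_i$. So, by \eqref{eq:cross}, $Q_j\ge A_j$ for $j\ge i$, whereas $Q_j\le A_j$ for $j<i$.

Let $\phi(x):=x\ln x$. Summation by parts gives
\[
\hl(q)=\phi(k)-\phi(k-1)-\sum_{j=1}^{k-1}w_jQ_j,
\]
where
\[
w_j:=\phi(j+1)-2\phi(j)+\phi(j-1)=\int_{-1}^1\frac{1-|t|}{j+t}\,dt
\]
decreases in $j$. Therefore
\[
\hl(q)-\hl(a^c)=\sum_{j=1}^{k-1}(w_j-w_i)(A_j-Q_j)\ge0,
\]
since each summand is nonnegative.
\end{proof}

\begin{lemma}\label{lem:b}
The vectors $b^\theta$, $\theta\in[0,1]$, belong to $\CC_p$, and the values $\de(b^\theta)$ fill the set $\de(\CC_p)$. If $q\in\CC_p$ and $\de(q)=\de(b^\theta)$, then $h(q)\le h(b^\theta)$.
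\end{lemma}

\begin{proof}
Put $g_i:=1+\theta+\dots+\theta^i$, and let $m_j$ be the inner maximum in \eqref{eq:b}. We have $\Pi_1\le B_1\le1$. If $\Pi_{j-1}\le B_{j-1}\le1$, then $0\le m_j\le1-B_{j-1}$, the first inequality coming from $n=k$. Moreover,
\begin{equation}\label{eq:step}
m_j\ge\Pi_j-B_{j-1}\quad\text{and}\quad s\ge\pi_j\ge\Pi_j-B_{j-1}.
\end{equation}
By induction, $b_j\ge0$ and $\Pi_j\le B_j\le1$ for all $j$. In particular, $B_k=1$.

Take now $2\le j<k$ and consider two cases.

\emph{Case 1: $m_j\le s$.} Then $b_j=m_j$, and for $n>j$
\[
\Pi_n-B_j\le m_j(g_{n-j}-1)=\theta m_jg_{n-j-1},
\]
with equality if $n$ attains the maximum $m_j$. Hence $m_{j+1}\le\theta m_j\le s$ and $b_{j+1}\le\theta b_j$. If the last inequality is strict, then the maximum $m_j$ is attained only at $n=j$, and so $B_j=\Pi_j$.

\emph{Case 2: $m_j>s$.} By Case 1, all of $m_2,\dots,m_j$ exceed $s$, so that $b_1=\dots=b_j=s$ and $B_j=js$. By \eqref{eq:step}, the maximum $m_j$ is attained at some $n>j$. For this $n$,
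\[
\Pi_n-B_j=m_jg_{n-j}-s\ge\theta sg_{n-j-1}.
\]
Hence $\theta b_j\le b_{j+1}\le b_j$.

Since also $b_2\le b_1$, it follows that $b\in\CC_p$. The two cases, together with \eqref{eq:tube} and $B_1=Q_1$, show that for every $q\in\CC_p$
\begin{equation}\label{eq:slack}
(B_j-Q_j)(\theta b_j-b_{j+1})\le0,\qquad 1\le j<k .
\end{equation}

For $\theta=0$ we have $m_j=1-B_{j-1}$, and so $B_j=\min(js,1)\ge Q_j$ for all $j$. For $\theta=1$ we have $B_j\le Q_j$ for all $j$. Indeed, otherwise let $j$ be the first index at which $B_j-Q_j$ takes its positive maximum. Then $1<j<k$ and $b_j>q_j\ge q_{j+1}\ge b_{j+1}$, contrary to \eqref{eq:slack}. Thus $\de(b^1)\le\de(q)\le\de(b^0)$. Since $b^\theta$ is continuous in $\theta$, the first assertion follows.

Now let $\de(q)=\de(b^\theta)$, that is, $\sum_j(B_j-Q_j)=0$. If $\theta=0$, this forces $q=b$. If $\theta>0$, let $n$ be the last index with $b_n>0$. Then $Q_n=B_n=1$; for $n<k$ this follows from \eqref{eq:slack} with $j=n$. So $q_j=0$ for $j>n$, and $\sum_{j<n}(B_j-Q_j)=0$. By Gibbs' inequality and summation by parts,
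\begin{align*}
h(q)-h(b)&\le\sum_{j=1}^n(b_j-q_j)\ln b_j=\sum_{j=1}^{n-1}(B_j-Q_j)\ln\frac{b_j}{b_{j+1}}\\
&=\sum_{j=1}^{n-1}(B_j-Q_j)\ln\frac{\theta b_j}{b_{j+1}} .
\end{align*}
By \eqref{eq:slack}, each summand in the last sum is nonpositive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prior}]
By Lemma~\ref{lem:red} and \eqref{eq:de}, the conditions $\de(\pi)\le\De\le k-1$ and $0\le p\le1-\pi_1$ are necessary. They are also implied by \eqref{eq:prior}, so assume them. By Lemmas~\ref{lem:red} and~\ref{lem:a}, the required pair exists if and only if $\de(a^{c_p})\le\De\le\de(a^0)$.

The function $s\mapsto\de(a^0)=2\sum_j\min(js,1)-(k+1)$ is strictly increasing on $[1/k,1]$. It equals $k-j$ at $s=1/j$ for $j\in[k]$, and it is affine between these points. So its inverse is $1-U$, and $\De\le\de(a^0)$ is equivalent to $p\le U(\De)$.

Next, $a^{c_p}=(s,x_2,\dots,x_k)$, where $x_j:=\min(\pi_j,c_p)\le s$. For $2\le m\le k$, \eqref{eq:de} gives
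\[
k-1-\de(a^{c_p})-mp=\sum_{j=2}^k(2j-m-2)x_j\le\sum_{j>m}(2j-m-2)\pi_j .
\]
Here the sum over $2\le j\le m$ is nonpositive, because its coefficients increase and add up to $0$, while $x_j$ is nonincreasing. Equality holds when $m$ is the largest index with $\pi_m\ge c_p$. Hence
\[
k-1-\de(a^{c_p})=\min_{2\le m\le k}\Big(mp+\sum_{j>m}(2j-m-2)\pi_j\Big),
\]
and $\De\ge\de(a^{c_p})$ is equivalent to $p\ge L(\pi,\De)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The set $\{(q,H)\colon q\in\CC,\ \hl(q)\le H\le h(q)\}$ is compact and convex. By Lemma~\ref{lem:red} and \eqref{eq:de}, the set of triples $(p_*,\De,H)$ attainable with prior $\pi$ is its affine image, and so it is compact and convex too.

Therefore, for $p$ and $\De$ as in \eqref{eq:prior}, the attainable values of $H$ form the interval $[\min\hl(q),\max h(q)]$, where both extrema are over the nonempty set $\{q\in\CC_p\colon\de(q)=\De\}$. By Lemmas~\ref{lem:a} and~\ref{lem:b}, the roots $c$ and $\theta$ exist, and for any choice of them these extrema equal $\hl(a^c)$ and $h(b^\theta)$. This proves the criterion \eqref{eq:main}. The remaining assertions follow from the compactness and convexity of the set of attainable triples.
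\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Here $p_*=1-\gamma_1$, $\De=\de(\gamma)$ and $H=h(\gamma)$. Take any pair with the same $\pi$, $\De$ and $H$, and let $q$ correspond to it as in Lemma~\ref{lem:red}. By \eqref{eq:de}, $\sum_jjq_j=\sum_jj\gamma_j$. Since $\ln\gamma_j$ is affine in $j$,
\[
\sum_jq_j\ln(q_j/\gamma_j)=h(\gamma)-h(q)=H-h(q)\le0 .
\]
So $q=\gamma$, and this pair also has misclassification probability $1-\gamma_1$. By Theorem~\ref{th:main}, the two bounds in \eqref{eq:new} coincide.

Now let $\theta=1-1/\ln k$. Then $\gamma_1=(1-\theta)/(1-\theta^k)\to0$, so that $p_*$ and both upper bounds tend to $1$. Truncating a geometric distribution lowers its mean, and so
\[
G:=\sum_j(j-1)\gamma_j\le\frac\theta{1-\theta}\le\ln k .
\]
Hence $L(\De)=2G/k\to0$. Also, $H=-\ln\gamma_1+G\ln(1/\theta)\le\ln\ln k+1$, whence $L_\FM(H)\le H/\ln(k-1)\to0$.
\end{proof}

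\begin{proof}[Proof of Theorem~\ref{th:qu}]
For an optimal measurement $(M_x)$, let $\P(X=x,Y=y):=\tr(\si_yM_x)$. This pair has the same prior and the same $p_*$ as the ensemble. Its value of $\De$ is no greater, since $\sum_x|\tr((\si_y-\si_z)M_x)|\le\|\si_y-\si_z\|_1$. As $L(\pi,\De)$ decreases in $\De$, the lower bound follows from Proposition~\ref{prop:prior}.

For the upper bound, put $s:=1-p_*\in[1/k,1]$. We have to show that $\De\le\Psi(s)$, and we begin with the inequality
\begin{equation}\label{eq:third}
\frac1s\le k-\frac{\De^2}{k-1}.
\end{equation}
Restricting to the range of $\si:=\sum_y\si_y$, we may assume that $K:=(\sum_y\si_y^2)^{1/2}$ has an inverse $W$. The matrices $W\si_y^2W$ form a measurement. So, with $\|\cdot\|_2$ denoting the Hilbert--Schmidt norm, the numbers
\[
\nu_{yz}:=\|\si_yW\si_z^{1/2}\|_2^2=\tr(\si_zW\si_y^2W)
\]
satisfy $\sum_{y,z}\nu_{yz}=1$ and $\sum_y\nu_{yy}\le s$. By the Cauchy--Schwarz inequality,
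\begin{equation}\label{eq:diag}
\tr(\si_yW\si_y)=\tr(\si_yW\si_y^{1/2}\cdot\si_y^{1/2})\le\sqrt{\pi_y\nu_{yy}} .
\end{equation}
Summing in $y$, we get Tyson's inequality $\tr K\le\sqrt s$. Also,
\[
1=(\tr\si)^2=\big(\tr(K^{1/2}\cdot W^{1/2}\si)\big)^2\le\tr K\,\tr(\si W\si).
\]
Thus $s^{-1/2}\le\sum_{y,z}\tr(\si_yW\si_z)$.

Put $t:=\De/(k-1)$. For $y<z$, choose a Hermitian $Z$ with $Z^2=I$ and $\tr((\si_y-\si_z)Z)=\|\si_y-\si_z\|_1$, and let $T:=(I+tZ)/2$. Then
\[
\tr(\si_yW\si_z)=\tr\big(\si_yW\si_z^{1/2}\cdot\si_z^{1/2}T\big)+\tr\big((I-T)\si_y^{1/2}\cdot\si_y^{1/2}W\si_z\big).
\]
By the Cauchy--Schwarz inequality, $2|\tr(\si_yW\si_z)|\le\sqrt{e_{yz}(\nu_{yz}+\nu_{zy})}$, where
\[
e_{yz}:=4\tr(\si_zT^2)+4\tr(\si_y(I-T)^2)=(1+t^2)(\pi_y+\pi_z)-2t\|\si_y-\si_z\|_1 .
\]
Combining this with \eqref{eq:diag}, we obtain
\[
s^{-1/2}\le\sum_y\sqrt{\pi_y\nu_{yy}}+\sum_{y<z}\sqrt{e_{yz}(\nu_{yz}+\nu_{zy})}\le\Big(1+\sum_{y<z}e_{yz}\Big)^{1/2}.
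\]
Since $\sum_{y<z}e_{yz}=(1+t^2)(k-1)-2t\De=k-1-\De^2/(k-1)$, this proves \eqref{eq:third}, which corresponds to the third term of $\Psi$.

For the other two terms we use the duality formula \cite{YKL}
\begin{equation}\label{eq:dual}
1-p_*=\min\{\tr\Lambda\colon\Lambda\ge\si_y\text{ for all }y\}.
\end{equation}
Let $\Lambda$ be a minimizer, so that $\sum_y\tr(\Lambda-\si_y)=ks-1$. If $ks=1$, then all the $\si_y$ equal $\Lambda$, and $\De=0$. Otherwise, the matrices $(\Lambda-\si_y)/(ks-1)$ form an ensemble. Its characteristics are $\De'=\De/(ks-1)$ and, by \eqref{eq:dual}, $s'\le s/(ks-1)$. The triangle inequality gives $\De'\le k-1$, and \eqref{eq:third} gives
\[
(\De')^2\le(k-1)(k-1/s')\le(k-1)/s .
\]
These are the two remaining inequalities in $\De\le\Psi(s)$. The last inequality in \eqref{eq:qu} holds because $\Psi$ does not exceed its third term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qu}]
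By Proposition~\ref{prop:prior} and Lemma~\ref{lem:red}, diagonal ensembles attain $L(\pi,\De)$. With the uniform prior they also attain $U(\De)$, which equals $U_\qu(\De)$ for $\De\le1$.

For unit vectors $v_y\in\mathbb C^d$ and $\si_y:=v_yv_y^*/k\le I/k$, formula \eqref{eq:dual} and a computation in the span of $v_y,v_z$ give
\begin{equation}\label{eq:pure}
p_*\ge1-\frac dk,\qquad \|\si_y-\si_z\|_1=\frac2k\sqrt{1-|v_y^*v_z|^2}.
\end{equation}
For an equiangular tight frame, this yields $\De^2=(k-1)(k-k/d)$, that is, $\De=\Psi(d/k)$. Hence $p_*=U_\qu(\De)$.

Now take any $\De\in[0,k-1]$, and put $s_0:=\Psi^{-1}(\De)$ and $d:=\lceil ks_0\rceil+4$, so that $d/k<s_0+5/k$. If $d\ge k$, then $U_\qu(\De)<5/k$, and any ensemble with this $\De$ will do. So assume $5\le d<k$.

For a $d$-element set $\Gamma\subset\mathbb Z/k\mathbb Z$, let $N(\Gamma)$ be the number of solutions of $x_1+x_2=x_3+x_4$ in $\Gamma^4$. Exactly $2d^2-d$ of them have $\{x_1,x_2\}=\{x_3,x_4\}$. In all other solutions these two sets are disjoint. In the whole group, the numbers of such other solutions with $4$, $3$ and $2$ distinct entries are at most $k^3$, $2k^2$ and $k$, respectively. A uniformly random $\Gamma$ contains $r$ given elements with probability at most $(d/k)^r$. So, for some $\Gamma$,
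\[
N(\Gamma)\le2d^2-d+\frac{d^4+2d^3+d^2}k\le\frac{d^4}k+4d^2 .
\]

Let $\zeta$ be a primitive $k$th root of unity. Take the harmonic frame $v_y:=d^{-1/2}(\zeta^{xy})_{x\in\Gamma}$, $y\in\mathbb Z/k\mathbb Z$, and put $t_y:=|v_0^*v_y|^2$. By the orthogonality of characters,
\[
\sum_{y\ne0}t_y=\frac kd-1,\qquad\sum_{y\ne0}t_y^2=\frac{kN(\Gamma)}{d^4}-1\le\frac{4k}{d^2}.
\]
By \eqref{eq:pure}, the sum of the pairwise distances for this ensemble is $\De_1:=\sum_{y\ne0}\sqrt{1-t_y}>0$. Since $\sqrt{1-t}\ge1-(t+t^2)/2$ on $[0,1]$,
\[
k-\frac{\De_1^2}{k-1}\le1+2(k-1-\De_1)\le\frac{k(d+4)}{d^2}\le\frac k{d-4}\le\frac1{s_0}\le k-\frac{\De^2}{k-1}.
\]
Thus $\lambda:=\De/\De_1\le1$. The ensemble $\lambda\si_y+(1-\lambda)I/(kd)$ has the prescribed value of $\De$, and each of its matrices is at most $I/k$. By \eqref{eq:dual}, it satisfies $p_*\ge1-d/k>U_\qu(\De)-5/k$.
\end{proof}

Finally, there are bounds on $p_*$ that use the individual pairwise distances rather than their sum; see \cite{QL,loub}. They rest on different data and are not covered by Remark~\ref{rem:best}.

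\begin{thebibliography}{99}

\bibitem{CL} H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246, 2026.

\bibitem{DGV} A. De Santis, A. G. Gaggia, and U. Vaccaro. Bounds on entropy in a guessing game. \emph{IEEE Trans. Inform. Theory}, 47, 2001.

\bibitem{FM} M. Feder and N. Merhav. Relations between entropy and error probability. \emph{IEEE Trans. Inform. Theory}, 40:259--266, 1994.

\bibitem{HV} S.-W. Ho and S. Verd\'u. On the interplay between conditional entropy and error probability. \emph{IEEE Trans. Inform. Theory}, 56:5930--5942, 2010.

\bibitem{LL} K.-Y. Lee and L. Lami. Sharp pairwise reduction for quantum hypothesis testing. arXiv:2609.28440, 2026.

\bibitem{loub} E. R. Loubenets. New general lower and upper bounds under minimum-error quantum state discrimination. arXiv:2105.06076, 2021.

\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.

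\bibitem{massey} J. L. Massey. Guessing and entropy. In \emph{Proc. IEEE Int. Symp. Inform. Theory}, page 204, 1994.

\bibitem{MY} R. J. McEliece and Z. Yu. An inequality on entropy. In \emph{Proc. IEEE Int. Symp. Inform. Theory}, page 329, 1995.

\bibitem{pinelis} I. Pinelis. Exact upper and lower bounds on the misclassification probability. arXiv:1712.00812, 2017.

\bibitem{QL} D. Qiu and L. Li. Minimum-error discrimination of quantum states: new bounds and comparison. arXiv:0812.2378, 2008.

\bibitem{rioul} O. Rioul. The interplay between error, total variation, alpha-entropy and guessing: Fano and Pinsker direct and reverse inequalities. \emph{Entropy}, 25:978, 2023.

\bibitem{sakai} Y. Sakai. Generalizations of Fano's inequality for conditional information measures via majorization theory. \emph{Entropy}, 22:288, 2020.

\bibitem{SV} I. Sason and S. Verd\'u. Improved bounds on lossless source coding and guessing moments via R\'enyi measures. arXiv:1801.01265, 2018.

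\bibitem{tyson} J. Tyson. Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo--Curlander bounds. \emph{J. Math. Phys.}, 50:032106, 2009.

\bibitem{YKL} H. P. Yuen, R. S. Kennedy, and M. Lax. Optimum testing of multiple hypotheses in quantum detection theory. \emph{IEEE Trans. Inform. Theory}, 21:125--134, 1975.

\end{thebibliography}

\end{document}
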